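# Unit contradiction can need polynomially fewer clauses than unit propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit resolution can compute a function of partial assignments in two ways: by producing the empty clause, or by inferring an output literal while never producing the empty clause. The standard translation from the first model to the second spends one clause per literal occurrence. We show that this is optimal up to a polylogarithmic factor. For every large $d$, we obtain by the probabilistic method a CNF formula with $m=\Theta(d^{530})$ clauses of at most $d+1$ literals, whose function requires $\Omega(md/\log^3 d)$ clauses in the second model. The bound allows clauses of any width and any number of auxiliary variables. The gap concerns the number of clauses: in literal occurrences, the two models are known to agree up to a constant factor. We derive the same bound for arc consistent encodings of a constraint guarded by one variable.

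## 1 Introduction

### 1.1 Theoretical framework

We identify a partial assignment with the set of literals that it makes true. We write $\mathcal I_V$ for the set of non-contradictory partial assignments on a set $V$ of variables. A clause is a non-empty set of literals. The *size* of a CNF formula is its number of literal occurrences, which may be much larger than its number of clauses.

For a formula $\Sigma$ and an assignment $I$, let $U(\Sigma,I)$ be the least set of literals that contains $I$ and has the following property: if $\omega$ belongs to a clause and the negations of all the other literals of that clause are in the set, then so is $\omega$. Unit resolution produces the empty clause exactly when $U(\Sigma,I)$ contains two opposite literals. We then speak of a *conflict*. The set $U(\Sigma,I)$ grows with $I$, and every model of $\Sigma$ extending $I$ satisfies it.

Following Bailleux [1], a *matching function* is a map $f:\mathcal I_V\to\{\mathtt{yes},\mathtt{no}\}$. Let $\Sigma$ be a formula, possibly with variables outside $V$.

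- $\Sigma$ computes $f$ *by contradiction* if the assignments $I\in\mathcal I_V$ that give a conflict are those with $f(I)=\mathtt{yes}$.
- $\Sigma$ computes $f$ *by propagation*, with output literal $\omega_0$, if no $I\in\mathcal I_V$ gives a conflict, and $\omega_0\in U(\Sigma,I)$ exactly when $f(I)=\mathtt{yes}$.

An assignment $I$ *falsifies* a constraint $q$ on $V$ if no solution of $q$ extends it. The *inconsistency function* $f_q$ answers $\mathtt{yes}$ on these assignments. An *encoding* of $q$ is a formula whose models, restricted to $V$, are the solutions of $q$. It is `upi` if it computes $f_q$ by contradiction. It is `upac` if moreover, for every $I$ that does not falsify $q$, unit resolution infers each literal on $V$ implied by $q$ and $I$.

### 1.2 Motivation

Bailleux [1] compared the two models. One additional clause turns propagation into contradiction. For the converse, he translates a formula of size $p$ with $n$ variables into a formula of size $O(pn^2)$.

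This translation enlarges the formula in two ways. It makes a copy for each stage of unit resolution, and it replaces a clause of $d$ literals by $d$ *deduction clauses*, one for each literal that the clause might infer. The copies can be avoided: the dual rail simulation of Bessiere, Katsirelos, Narodytska and Walsh [4] has size $O(p)$. But that simulation still has one clause per literal occurrence.

There is a reason to suspect a real difference here. In the contradiction model, one wide clause can infer different literals on different inputs. If two such inputs can be combined, their union falsifies the clause, which the propagation model forbids. This observation alone proves nothing, since another formula may compute the same function without imitating the original clauses.

### 1.3 Contribution

We show that some formulae of size $p$, with only $p^{1-\Omega(1)}$ clauses, compute by contradiction a function that needs $\Omega(p/\log^3p)$ clauses by propagation. No translation can therefore avoid the deduction clauses, up to a polylogarithmic factor in their number. In particular, $m$ clauses may have to become $\Omega(m^{1+1/530}/\log^3m)$ clauses. We have not optimized this exponent.

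As a corollary, there is a constraint $s\Rightarrow q$ with a `upi` encoding of $m$ clauses for which inferring the single literal $\neg s$, whenever it is implied, takes that many clauses.

In our example the possible deductions are coloured, and performing one deduction of each colour is inconsistent. A formula with few clauses has to merge deductions of equal colour in variables that serve many colours at once. These variables can then be triggered by deductions of the wrong colour. The main task is to trigger enough of them simultaneously without falsifying a wide clause.

## 2 Technical results

The first theorem is the known upper bound [4, 9], recalled for comparison. The second is our result.

**Theorem 1.** *If $f$ is computed by contradiction by a formula $\Sigma_c$ of size $p$ with $n$ variables, including those of $V$, then $f$ is computed by propagation by a formula with at most $p+3n$ clauses.*

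*Proof.* Take a new variable $s$, and a new variable $x_\omega$ for each literal $\omega$. Use the following clauses:

- $(\neg\omega\vee x_\omega)$ for each literal $\omega$ on $V$;
- $\big(x_\omega\vee\bigvee_{\rho\in c\setminus\{\omega\}}\neg x_{\neg\rho}\big)$ for each clause $c$ of $\Sigma_c$ and each $\omega\in c$;
- $(\neg x_v\vee\neg x_{\neg v}\vee s)$ for each variable $v$ of $\Sigma_c$.

Setting all the new variables to 1 satisfies these clauses. Hence there is no conflict, and only positive new literals are inferred. By induction, $x_\omega$ is inferred exactly when $\omega\in U(\Sigma_c,I)$. So $s$ signals a conflict in $\Sigma_c$. $\square$

**Theorem 2.** *For every sufficiently large $d$, there is a constraint $q$ with the following properties.*

1. *It has a* `upi` *encoding $\Sigma_c$ with $m=\Theta(d^{530})$ clauses of at most $d+1$ literals, and $O(m)$ variables.*
2. *Every formula that computes $f_q$ by propagation has $\Omega(md/\log^3d)$ clauses.*

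The proof occupies Sections 2.1 to 2.6. Throughout, $d$ is large and implicit constants are absolute.

### 2.1 The constraint

We use a set of coloured *points* and a family of *lines*, each line being a set of $d$ points. The points are partitioned into *cells*, and each line lies within one cell.

A *deduction* is a pair $\mu=(C,P)$ formed by a line $C$ and a point $P\in C$. We call $P$ its *target*. Its colour and its cell are those of $P$. A *pair* will mean two distinct deductions of equal colour. A pair is *internal* if they are in the same cell, and *external* otherwise.

**Lemma 1.** *There is such a structure with the following properties, for an absolute constant $c_0$.*

- **(G1)** *Each point lies on at least one and at most $d$ lines. Two distinct lines share at most one point. The points of a cell have distinct colours.*
- **(G2)** *The number $\ell$ of lines is between $d^{530}/2$ and $d^{530}$. There are at most $2d^{530}$ points, and each colour is carried by at least $d^{300}/2$ of them.*
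- **(G3)** *From any $k\le d^6$ internal pairs of distinct colours, one can pick at least $k/c_0$ deductions, from different pairs, whose lines are pairwise disjoint.*
- **(G4)** *From any $k\le d^6$ external pairs of distinct colours, one can pick at least $k/c_0$ deductions, from different pairs, that lie in different cells.*

By (G1), the two members of an internal pair have the same target and different lines.

*Proof.* **One cell.** Let $g=d^{80}$. Take $d$ groups of $g/d$ points, and form $g$ independent lines by choosing a uniform point in each group. Call the point–line incidence graph *sparse* if every subgraph on $j\le d^7$ vertices has at most $5j/4$ edges. For a given $j$, this fails with probability at most
$$(2g)^j\,(j^2d/g)^{\lfloor 5j/4\rfloor+1}\le(2d^{-5/4})^j .$$
So the graph is sparse with probability $1-o(1)$. The expected number of pairs of lines with two common points is at most $g^2d^2(d/g)^2=d^4$. Fix a sparse outcome with at most $d^5$ such pairs, and delete one line from each.

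Discard the isolated points. Split each remaining point into as few copies as possible, sharing its lines among them so that each copy lies on at most $d$ lines. This leaves at most $2g$ points. It preserves sparseness, since identifying the copies again keeps the edges of a subgraph distinct and does not add vertices.

**Colours.** Take $N=d^{450}$ disjoint copies of this cell, and let $r=d^{150}$. Give the copy of the point $x$ in cell $i$ the colour $(x,w_i(x))$, where the $w_i(x)$ are independent and uniform in $\{1,\dots,r\}$. By the Chernoff bound, with probability $1-o(1)$ each colour occurs at least $N/(2r)$ times. This gives (G1) and (G2).

**Property (G4).** Suppose that $8j$ colours each occur at least twice in some set of $j\le2d^6$ cells. Each of these colours is witnessed by an equality $w_i(x)=w_{i'}(x)$. Witnesses with the same $x$ involve disjoint pairs of cells, so these equalities are independent events. The probability that this happens for some set of $j$ cells is therefore at most
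$$N^j(2gj^2/r)^{8j}\le(8^8d^{-14})^j .$$
The sum over $j$ is $o(1)$, so we fix a colouring in which it never happens.

Now view $k$ external pairs as the edges of a multigraph on the $j$ cells that they touch. Then $k<8j$. A spanning forest has at least $j/2$ edges. Root its trees and assign each edge to its endpoint farther from the root. This picks at least $k/16$ deductions in different cells.

**Property (G3).** The incidence graph of the whole structure is sparse. Given $k$ internal pairs, let $\Gamma$ be the incidence graph of their at most $2k$ lines and of the points lying on at least two of these lines. The $k$ targets are among these points. There are fewer than $4k$ such points, for otherwise some subgraph would have at most $6k$ vertices and at least $8k$ edges. Hence $\Gamma$ has at most $7.5k$ edges.

Call a vertex of degree more than 200 in $\Gamma$ a *hub*. There are $h\le15k/200$ hubs. Call a line *clean* if neither it nor any of its neighbours in $\Gamma$ is a hub.

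Let $k'$ be the number of pairs whose target is not a hub and which have no clean line. Let $i\le2k'$ be the number of their lines that are not hubs. Take the $2k'$ edges from these targets to their lines, and one edge from each of the $i$ lines to a hub. These edges are distinct, so sparseness gives
$$2k'+i\le\tfrac54(k'+i+h),$$
whence $k'\le5h$. Thus at most $6h<k/2$ pairs have no clean line.

Choose a clean line in each of the other pairs. A clean line is chosen at most 200 times, and it meets at most $200^2$ lines of $\Gamma$, itself included. A greedy selection leaves at least $k/(2\cdot200^3)$ pairwise disjoint lines. $\square$

Number the colours $1,\dots,B$. The set $V$ has a variable $e_C$ for each line and a variable $y_P$ for each point. The constraint $q$ states that

> every line $C$ with $e_C=1$ contains a point $P$ with $y_P=1$, and some colour has no point $P$ with $y_P=1$.

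The formula $\Sigma_c$ uses auxiliary variables $t_0,\dots,t_B$. Its clauses are:

1. $\big(\neg e_C\vee\bigvee_{P\in C}y_P\big)$ for each line $C$;
2. $(\neg t_{i-1}\vee\neg y_P\vee t_i)$ for each point $P$, where $i$ is the colour of $P$;
3. $(t_0)$ and $(\neg t_B)$.

It has $m=\Theta(\ell)$ clauses and $O(\ell)$ variables.

**Lemma 2.** *$\Sigma_c$ is a* `upi` *encoding of $q$.*

*Proof.* A solution of $q$ that omits the colour $b$ extends to a model by setting $t_i=1$ exactly when $i<b$. It remains to show that an assignment $I$ giving no conflict extends to a solution.

Let $b\ge1$ be the least index with $t_b\notin U(\Sigma_c,I)$. Then $y_P\notin U(\Sigma_c,I)$ for every point $P$ of colour $b$. Set $y_P=1$ when $P$ does not have colour $b$ and $\neg y_P\notin I$. Set $e_C=1$ when $e_C\in I$, and set the other variables of $V$ to 0. This extends $I$ and omits $b$.

Suppose that a line $C$ with $e_C=1$ has no true point. It has at most one point of colour $b$, and $I$ makes its other points false. Its clause then gives a conflict or infers a point of colour $b$. Both are impossible. $\square$

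The *premise* of the deduction $\mu=(C,P)$ is
$$I_\mu=\{e_C\}\cup\{\neg y_Q: Q\in C\setminus\{P\}\}.$$
For a set $A$ of deductions, put $I_A=\bigcup_{\mu\in A}I_\mu$. All these assignments are subsets of $I^*$, the assignment that makes every $e_C$ true and every $y_P$ false. We use two facts, illustrated in the appendix.

- **(Yes)** If $A$ contains a deduction of each colour, then $f_q(I_A)=\mathtt{yes}$. Indeed, all the targets are forced to be true.
- **(No)** Suppose that $K$ contains no deduction of some colour $b$, and that no target of a member of $K$ lies on the line of another member. Then $f_q(I_K)=\mathtt{no}$. Indeed, making exactly the lines and targets of $K$ true gives a solution extending $I_K$.

### 2.2 From a formula to a program

A *program* is a finite set of rules. A rule has a set of *atoms* as its body and one atom as its head. For each literal of $I^*$ there is a *source* atom, which is the head of no rule. An assignment $I\subseteq I^*$ *derives* the atoms obtained from the sources of its literals by applying rules repeatedly. Cycles are allowed.

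The next lemma is essentially an observation from [4].

**Lemma 3.** *Suppose that a formula $\Sigma_p$ with $m'$ clauses computes $f_q$ by propagation. Then there is a program with $M\le2(m'+|V|)$ rules and a non-source atom $\omega_0$ such that:*

- *each atom is the head of at most two rules;*
- *an assignment $I\subseteq I^*$ derives $\omega_0$ exactly when $f_q(I)=\mathtt{yes}$.*

*Proof.* The set $U^*=U(\Sigma_p,I^*)$ contains no opposite literals, and it contains the output literal $\omega_0$. Take its literals as atoms. Add separate sources, each with a rule leading to its literal.

If $\omega$ belongs to a clause and the negations of the other literals of the clause are in $U^*$, form a rule from these negations to $\omega$. A clause gives at most one rule: if both $\omega$ and $\omega'$ qualified, $U^*$ would contain $\omega$ and $\neg\omega$. For $I\subseteq I^*$ we have $U(\Sigma_p,I)\subseteq U^*$, so the literals derived are exactly those of $U(\Sigma_p,I)$.

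Finally, replace each atom that is the head of $j>2$ rules by a chain of atoms, each the head of two rules. This adds $j-2$ rules. $\square$

Fix such a program. We shall prove that $M=\Omega(\ell d/\log^3d)$, so we may assume $M\le d^{531}$. Put
$$\lambda=\lceil c_1\log d\rceil,\qquad \theta=10^{-5}/\lambda,$$
where $c_1$ is a sufficiently large absolute constant.

### 2.3 Approximating the program

We run a process that attaches a set $S_v$ of deductions to each atom $v$ and declares some atoms *saturated*. Informally, each member of $S_v$ suffices to derive $v$ if the saturated atoms are granted for free.

Each deduction also has a *debt*, and may be permanently *retired*. A colour is *lost* once more than half of its deductions are retired. A deduction is *available* if it is not retired or if its colour is lost.

Initially all debts are zero, and nothing is saturated or retired. For the source $v$ of a literal $\omega$, we put $S_v=\{\mu:\omega\in I_\mu\}$. By (G1), this set has at most $d^2$ members, **and their colours are distinct**. All other sets $S_v$ start empty.

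A step takes a rule $a$ with an unsaturated head $v$, and an available deduction $\mu\notin S_v$ that belongs to $S_u$ for every unsaturated atom $u$ in the body of $a$. It performs the following operations in order.

1. Add $\mu$ to $S_v$. We say that $\mu$ *passes* $a$.
2. If $\mu$ is the first deduction of its colour to pass $a$, and this colour is not lost, call $\mu$ a *pioneer* of $a$. Add $d^{-6}$ to its debt.
3. If $\mu$ has just become a pioneer, and another rule with head $v$ already has a pioneer $\mu'$ of the same colour, call the pair $\{\mu,\mu'\}$ a *meeting* at $v$. Give each $\kappa\in\{\mu,\mu'\}$ a largest substitute $O$, as defined below, and add $1/|O|$ to its debt. If $\kappa$ has no substitute, retire it.
4. Retire every deduction whose debt exceeds $\theta$.
5. Saturate every non-source atom $u$ such that $S_u$ contains deductions of $d^6$ different colours, or $d^{18}$ available deductions of one colour.

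In operation 3, a *substitute* for $\kappa$ is a set $O$ of at least $\lambda$ deductions, taken from the meetings at $v$ so far (the current one included), such that:

- its members have distinct colours and pairwise disjoint lines;
- every line that avoids the target of $\kappa$ contains at most $|O|/\lambda$ targets of members of $O$.

A deduction *owns* a substitute given to it if it is still not retired at the end of that step.

Steps are performed in any order until none is possible. The process stops because each step enlarges a set $S_v$. Three facts follow directly from the definitions.

- **(P1)** A set $S_v$ has at most $d^6$ colours. So a rule has at most $d^6$ pioneers, and an atom has at most $d^6$ meetings. The meetings at an atom have distinct colours.
- **(P2)** A deduction becomes a pioneer only while it is not retired, hence at most $\theta d^6+1\le d^6$ times.
- **(P3)** The sum of $1/|O|$ over the substitutes owned by one deduction is at most $\theta$.

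**Lemma 4.** *The number of retired deductions is $O(M\lambda^3)$.*

*Proof.* Fix an atom $v$ and a number $x\ge\lambda$. Call a meeting at $v$ *$x$-poor* if one of its members has no substitute of size at least $x$. We claim that fewer than $2c_0^2\lambda x$ meetings at $v$ are $x$-poor.

Otherwise there are $k\ge c_0^2\lambda x$ such meetings that are all external or all internal, and $k\le d^6$ by (P1). In each of the following cases we extract a set $O$, with $|O|\ge x$, from some of these meetings. It is a substitute for both members of the last meeting considered, which is a contradiction.

1. *The meetings are external.* By (G4), take at least $k/c_0$ deductions in different cells. Their lines are disjoint, and any line contains at most $1\le|O|/\lambda$ of their targets.
2. *They are internal, and some line $C_0$ contains at least $c_0x$ of their targets.* Apply (G3) to the meetings whose targets are on $C_0$. A line that avoids the target of the last of them differs from $C_0$. It therefore contains at most one target of $O$.
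3. *They are internal, and there is no such line.* By (G3), we get $|O|\ge k/c_0\ge c_0\lambda x$. Every line contains fewer than $c_0x\le|O|/\lambda$ targets.

This proves the claim. Taking $x=\lambda$, we see that $O(\lambda^2)$ deductions are retired at $v$ for lack of a substitute.

A substitute of size in $[x,2x)$ is given only at a $2x$-poor meeting. So there are $O(\lambda x)$ of them at $v$, and together they create debt $O(\lambda)$. Summing over the $O(\log d)$ relevant values $x=2^j\lambda$, the meetings at $v$ create debt $O(\lambda^2)$.

By (P1), the pioneers of a rule create debt at most 1. At most $M$ atoms are heads of rules, so the total debt is $O(M\lambda^2)$. Hence $O(M\lambda^2/\theta)=O(M\lambda^3)$ deductions have debt more than $\theta$. $\square$

### 2.4 The output is saturated

**Lemma 5.** *At the end of the process, $\omega_0$ is saturated.*

*Proof.* Consider the final state. Each colour has at least $d^{300}/4$ available deductions, whether or not it is lost. For each unsaturated atom $u$, the set $S_u$ contains at most $d^{24}$ available deductions.

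Form a set $A$ by choosing one available deduction of each colour, uniformly and independently. Let $X_A$ be the set of atoms $v$ that are saturated or satisfy $S_v\cap A\ne\emptyset$. It contains the sources of the literals of $I_A$. We show that it is probably closed under the rules.

Consider a rule whose body is contained in $X_A$. If some $\mu\in A$ belongs to $S_u$ for every unsaturated atom $u$ of the body, then the head is in $X_A$, because no further step is possible.

Otherwise, let $u$ be the first unsaturated atom of the body, in some fixed order. There is $\mu\in A\cap S_u$. Let $u'$ be the first unsaturated atom of the body with $\mu\notin S_{u'}$. There is $\nu\in A\cap S_{u'}$, and $\nu\neq\mu$. Here $u$ depends only on the rule, and $u'$ only on the rule and $\mu$. So each rule has at most $d^{48}$ candidates $(\mu,\nu)$, and each candidate is contained in $A$ with probability at most $16d^{-600}$.

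Thus $X_A$ fails to be closed with probability at most $16Md^{48-600}=o(1)$. If $\omega_0$ were unsaturated, it would belong to $X_A$ with probability at most $4d^{24-300}=o(1)$. Some $I_A$ would then fail to derive $\omega_0$, contrary to (Yes). $\square$

### 2.5 Deriving the saturated atoms without one colour

In this section we suppose that some colour $b$ is never lost. We use the following form of the Chernoff bound [6, Theorem 1.1]: if $Z$ is a sum of independent random variables with values in $[0,1]$ and $z>2e\,\mathbb E Z$, then $\Pr[Z>z]\le2^{-z}$.

**Lemma 6.** *There are a set $R$ of deductions of colour $b$ and a set $K$ of deductions of other colours such that:*

- **(a)** *no target of a member of $K$ lies on the line of another member of $K$;*
- **(b)** *$K$ meets every substitute owned by a member of $R$;*
- **(c)** *when an atom $v$ becomes saturated, $S_v$ contains either a member of $K$, or a non-retired member of $R$ together with another deduction of colour $b$.*

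*Proof.* We first attach a set to each saturated atom $v$, using the state at the moment of its saturation.

If $S_v$ contains $d^{18}$ available deductions of colour $b$, let $W_v$ be a set of $d^{17}$ of them with distinct targets. None is retired at that moment, since $b$ is not lost.

Otherwise $S_v$ contains $d^6$ deductions of which at most one has colour $b$. A line meets the lines of at most $d^3$ deductions. So we can greedily choose $d^3$ of these deductions with pairwise disjoint lines. We call the result the *background set* of $v$.

Let $\mathcal O$ consist of all background sets and all substitutes given during the process. By (P1), $|\mathcal O|\le3d^6M=d^{O(1)}$. Each $O\in\mathcal O$ has at least $\lambda$ members, with pairwise disjoint lines, and at most one of them has colour $b$.

**Choosing $R$.** Independently, *protect* each point with probability $1/(2d)$ and *draw* each deduction of colour $b$ with probability $d^{-15}/2$. Let $R$ be the set of drawn deductions whose targets are protected. Call a deduction *usable* if its colour is not $b$ and its line has no protected point. With probability $1-o(1)$, the following three statements hold.

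1. *Each $O\in\mathcal O$ has at least $|O|/4$ usable members.* Each line avoids the protected points with probability at least $1/2$, and the lines of $O$ do so independently. The failure probability for one set is $e^{-\Omega(\lambda)}$, and a union bound applies when $c_1$ is large.
2. *$R$ meets each $W_v$.* The members of $W_v$ belong to $R$ independently, each with probability $d^{-16}/4$. The failure probability for one set is at most $e^{-d/4}$.
3. *For each point $Q$, at most 530 members of $R$ own a substitute that has a line through $Q$.* At most $d^2$ deductions have a line through $Q$. By (P2), each takes part in meetings at no more than $d^6$ atoms. By (P1), each atom gives out at most $2d^6$ substitutes. So there are at most $2d^{14}$ possible owners. The probability that 531 of them are drawn is at most $d^{-531}$, and there are at most $2d^{530}$ points.

Fix such an outcome.

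**Choosing $K$.** Call the background sets and the substitutes owned by members of $R$ *active*. For a usable deduction $\nu$, let $\pi(\nu)$ be the maximum of $\lambda/|O|$ over the active sets $O$ containing $\nu$. Put $\pi(\nu)=0$ if there is no such set or if $\nu$ is not usable.

A substitute has at most one line through a given point $Q$. By statement 3 and (P3),
$$\sum_{\nu:\ Q\text{ on the line of }\nu}\pi(\nu)\ \le\ d^2\cdot\frac{\lambda}{d^3}+530\,\lambda\theta\ \le\ \frac1{50}.\tag{1}$$

Sample each $\nu$ independently with probability $\pi(\nu)$. Let $K$ consist of the sampled deductions whose targets lie on the line of no other sampled deduction. Then (a) holds, and $K$ has no member of colour $b$.

Fix an active set $O$. The line of a usable deduction contains at most $|O|/\lambda$ targets of $O$. For a background set, this holds because $d\le d^3/\lambda$. For a substitute, it holds because the target of its owner is protected, so the line avoids that target.

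Let $Y$ be the sum, over the sampled $\nu\notin O$, of the number of targets of $O$ on the line of $\nu$. By (1), $\mathbb EY\le|O|/50$. The Chernoff bound applied to $\lambda Y/|O|$ gives
$$\Pr\big[Y>|O|/8\big]\le2^{-\lambda/8}.$$

Condition on the sampling outside $O$, and suppose $Y\le|O|/8$. At least $|O|/8$ usable members of $O$ have a target that lies on no line sampled outside $O$. The lines of $O$ are disjoint, so each of these members belongs to $K$ if it is sampled. They are sampled independently, each with probability at least $\lambda/|O|$. The probability that none is sampled is at most $e^{-\lambda/8}$.

For large $c_1$, a union bound gives a set $K$ that meets every active set. This proves (b) and, together with statement 2, also (c). $\square$

**Lemma 7.** *The assignment $I_K$ derives every saturated atom.*

*Proof.* Let $X$ be the set of atoms derived by $I_K$. We prove the following statements after each step, by induction.

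- **(H1)** If $S_v$ meets $K$, then $v\in X$.
- **(H2)** If $S_v$ contains a non-retired member of $R$ and another deduction of colour $b$, then $v\in X$.
- **(H3)** Every saturated atom is in $X$.

Initially, (H1) holds by the definition of the source sets. Statement (H2) is vacuous because the members of a source set have distinct colours, and (H3) is vacuous too.

Consider a step that adds a deduction to $S_v$. Retirement is permanent, so (H1) and (H2) only need to be checked for $v$.

If the added deduction is in $K$, every atom in the body of the rule is in $X$, by (H1) and (H3) before the step. So $v\in X$, and (H1) is preserved.

For (H2), let $\mu\in R\cap S_v$ be non-retired at the end of the step, and suppose that $S_v$ contains another deduction of colour $b$. Let $a$ be the rule that $\mu$ passed to enter $S_v$. There are two cases.

1. *Another deduction $\mu'$ of colour $b$ has passed $a$.* Before the present step, each atom $u$ in the body of $a$ was either saturated or had both $\mu$ and $\mu'$ in $S_u$. By (H2) and (H3) before the step, the body is contained in $X$. Hence $v\in X$.
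2. *No other deduction of colour $b$ has passed $a$.* Then $\mu$ is a pioneer of $a$, and the other rule with head $v$ also has a pioneer of colour $b$. So $\mu$ has taken part in a meeting at $v$. Since it is not retired, it owns a substitute $O\subseteq S_v$. By (b), $K$ meets $O$, and (H1) gives $v\in X$.

Finally, an atom saturated in this step belongs to $X$ by (c), (H1) and (H2). $\square$

### 2.6 End of the proof, and a corollary

*Proof of Theorem 2.* The first assertion follows from Lemma 2 and the count preceding it. For the second, take the program given by Lemma 3.

Suppose that some colour $b$ is never lost. By Lemmas 5 and 7, $I_K$ derives $\omega_0$, so $f_q(I_K)=\mathtt{yes}$. But $K$ omits $b$ and satisfies (a), so $f_q(I_K)=\mathtt{no}$ by (No). This is a contradiction.

Every colour is therefore lost, and more than half of the $\ell d$ deductions are retired. Lemma 4 gives $M=\Omega(\ell d/\log^3d)$. Since $|V|=O(\ell)$ and $m=\Theta(\ell)$, we obtain
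$$m'\ \ge\ M/2-|V|\ =\ \Omega(md/\log^3d).\qquad\square$$

Theorem 1 gives $O(md)$ clauses for the same function, so the bound is tight up to the factor $\log^3d$.

**Corollary.** *Let $q$ be the constraint of Theorem 2 and let $s$ be a new variable. The constraint $s\Rightarrow q$ has a* `upi` *encoding with $m$ clauses. Any encoding of it in which unit resolution infers $\neg s$ from every $I\in\mathcal I_V$ that falsifies $q$ has $\Omega(md/\log^3d)$ clauses. In particular, this holds for every* `upac` *encoding.*

*Proof.* Add $\neg s$ to each clause of $\Sigma_c$. An assignment falsifies $s\Rightarrow q$ exactly when it contains $s$ and falsifies $q$, so the result is a `upi` encoding.

Now take an encoding as in the statement. Every $I\in\mathcal I_V$ extends to a model with $s=0$, so it gives no conflict. If $I$ does not falsify $q$, it also extends to a model with $s=1$, so $\neg s$ is not inferred. The encoding thus computes $f_q$ by propagation, and Theorem 2 applies. $\square$

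## 3 Related works

Three lines of work bear on this result.

The first concerns simulations of unit resolution. Bailleux developed the staged simulation in [2, 3] and used it in [1] to compare the two models. Bessiere et al. [4] gave a simulation of linear size and related conflict-free formulae to monotone circuits. Theorem 1 uses the implicational dual rail encoding, in the form described by Kučera and Savický [9]. All these constructions give upper bounds. We know of no earlier superlinear lower bound on the number of clauses needed to pass from contradiction to propagation.

The second concerns lower bounds for CNF encodings. Kučera, Savický and Vorel [10] bound the number of clauses in propagating encodings of the at-most-one constraint. Krapivin, Przybocki and Subercaseaux [8] study CNF encodings as a general model of computation. Kučera and Savický [9] separate unit refutation complete formulae exponentially from propagation complete formulae when auxiliary variables are forbidden. Theorem 2 allows auxiliary variables and asks for only one output literal.

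The third is monotone circuit complexity. Our programs are cyclic monotone circuits in which conjunctions may have any fan-in, and essentially only the binary disjunctions are counted. Replacing an atom by a constant once it has many small witnesses, and discarding inputs that need two witnesses as in Lemma 5, comes from Razborov's method of approximations [12]. Closure arguments that tolerate cycles belong to the fusion method [13, 7], whose relation to cyclic circuits is made exact by Cavalar and Oliveira [5]. The use of lines with small intersections to prevent the sharing of disjunctions goes back to Nechiporuk [11]. What we add is the accounting by meetings and substitutes. It builds a rejected input adapted to the given program, while keeping all the deductions used compatible with the wide clauses.

## 4 Concluding remarks and perspectives

Counted in clauses, the two models of [1] are not equivalent. One translation adds a single clause, while the other can multiply the number of clauses by almost their width. The ability of a clause to propagate in several directions is thus a computational resource, and auxiliary variables cannot always replace it cheaply when conflicts are forbidden.

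Several questions remain. Our formula is not explicit, and the width $d$ is only a small power of $m$. The largest possible gap as a function of $m$ alone is not determined here. We also do not know whether the factor $\log^3d$ can be removed, or whether a similar gap occurs for a constraint in common use.

## Appendix: Illustration

The table shows how premises combine for two lines $C=\{1,2,3\}$ and $C'=\{3,4,5\}$, using only their two wide clauses.

| Deductions $A$ | Assignment $I_A$ | Result of unit resolution |
|---|---|---|
| $(C,1)$ | $e_C,\neg y_2,\neg y_3$ | infers $y_1$ |
| $(C,2)$ | $e_C,\neg y_1,\neg y_3$ | infers $y_2$ with the same clause |
| $(C,1),(C,2)$ | $e_C,\neg y_1,\neg y_2,\neg y_3$ | conflict |
| $(C,1),(C',4)$ | $e_C,e_{C'},\neg y_2,\neg y_3,\neg y_5$ | infers $y_1$ and $y_4$ |
| $(C,3),(C',4)$ | $e_C,e_{C'},\neg y_1,\neg y_2,\neg y_3,\neg y_5$ | conflict, since the target 3 lies on $C'$ |

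Condition (a) of Lemma 6 excludes the third and fifth situations.
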